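# When Large Learning Rate Stops Taming Homogeneity: Perfect Balancing and Blow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent (GD) with a large learning rate $h$ is known to balance the factors in $\min_{X,Y}\frac12\|A-XY^\top\|_{\mathsf F}^2$. We ask how far this effect extends beyond $h=1/\mu_1$, where the global minima lose stability; here $\mu_1\ge\mu_2\ge\cdots$ are the singular values of $A$. The answer is decided by the spectral gap. For rank-1 approximation of an arbitrary $A$ and every $h<2/(\mu_1+\mu_2)$, we construct explicit invariant ellipsoids. If also $h>1/\mu_1$, almost every trajectory in them becomes perfectly balanced. The threshold is sharp: above it, at every rank, GD blows up from open sets of arbitrarily small initial conditions. When the gap is small, blow-up of rank-1 approximation becomes typical at a second sharp threshold, $1/\mu_2$. For isotropic $A$ all three thresholds coincide.

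## 1 Introduction

Large learning rates change what GD learns, and matrix factorization is one of the few nonconvex models in which this can be proved. Consider

$$\min_{X,Y\in\mathbb R^{n\times d}}\tfrac12\|A-XY^\top\|_{\mathsf F}^2,\qquad A\in\mathbb R^{n\times n},\tag{1}$$

solved by

$$X_{k+1}=X_k+h(A-X_kY_k^\top)Y_k,\qquad Y_{k+1}=Y_k+h(A-X_kY_k^\top)^\top X_k .$$

Wang, Chen, Zhao and Tao (2022) proved convergence at large learning rates in two cases: scalar factorization ($n=1$, $A=\mu$) and rank-1 approximation of an isotropic matrix ($d=1$, $A=\mu I$). In both, the limit obeys the same balancing bound $\|x-y\|^2\le 2/h-2\mu$.

This bound vanishes at $h=1/\mu$. In the scalar case GD is known to remain bounded and to balance perfectly up to $h=2/\mu$ (Moon, 2026). Since the two models have identical balancing theorems, one may expect the second to behave likewise. This leads to two questions:

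> *For which targets does balancing outlive convergence?*
>
> *At what learning rate does GD stop keeping the factors bounded?*

**Theorem 1.1** (Informal version of Thms. 3.1, 3.2, 4.1 & 5.1). *Let $n\ge2$ and $A\neq0$.*

1. *If $d=1$ and $h<2/(\mu_1+\mu_2)$, GD preserves an explicit ellipsoid around the origin and the balanced minima. If also $h>1/\mu_1$, almost every trajectory in it becomes perfectly balanced.*
2. *If $h>2/(\mu_1+\mu_2)$, then for every $d$, every neighborhood of the origin contains an open set from which GD blows up.*
3. *Let $d=1$ and $1<h\mu_1<1.121$, excluding finitely many $h$. From a small random initialization, GD converges to a balanced 2-cycle if $h<1/\mu_2$, and blows up if $h>1/\mu_2$.*

The two models of Wang et al. are therefore opposite extremes. The window of guaranteed balancing without convergence is as wide as possible for a scalar target and is empty for an isotropic one.

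Section 2 gives background. Sections 3 and 4 treat rank-1 approximation, Section 5 treats arbitrary rank, and Section 6 discusses what remains open. Full proofs are in the appendices.

## 2 Background and Related Work

**Notations.** Throughout, $n\ge2$ and $A=U\operatorname{diag}(\mu_j)V^\top\ne0$ is an SVD. We write $\|\cdot\|$ for the Euclidean or operator norm, and $x,y$ for the factors when $d=1$. GD *blows up* if $\|X_k\|,\|Y_k\|\to\infty$. It *balances perfectly* if $X_k-UV^\top Y_k\to0$; this difference is the measure of balancing used by Wang et al. The *balanced minimum* is $(UD_*,VD_*)$, where $D_*\in\mathbb R^{n\times d}$ is diagonal with entries $\sqrt{\mu_j}$.

**Unstable directions.** For $d=1$, the Hessian at the balanced minimum has eigenvalues $2\mu_1$, $0$, and $\mu_1\pm\mu_j$ for $j\ge2$. One direction becomes unstable at $h=1/\mu_1$, and a second at $h=2/(\mu_1+\mu_2)$. Linear instability alone does not decide boundedness. We show that the nonlinearity contains the first instability but not the second.

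**Related work.** Liang and Montúfar (2025) found the exact convergence region of scalar factorization, which is an ellipsoid up to a null set. Moon (2026), the closest work to ours, turned this into a method based on nested invariant ellipsoids. That paper proves perfect balancing for $1/\mu_1<h<2/\mu_1$ when $A$ has rank one, and convergence for $h<1/\mu$ when $A=\mu\operatorname{diag}(I,0)$. Its Remark 2 reports numerical divergence for the latter target when $h>1/\mu$. We borrow the strategy of nested ellipsoids. The family that works for an arbitrary spectrum, and all the blow-up theorems, are new to our knowledge.

Chen and Bruna (2023) proved convergence to a balanced 2-cycle in scalar models for $1<h\mu<3/\sqrt2-1$, and observed such cycles for matrices when $h(\mu_1+\mu_2)<2$. Hofmann (2026, Prop. 16) showed that this inequality is the local stability criterion for an aligned 2-cycle when two modes are fitted, and numerically found bounded misaligned oscillations beyond it. Ghosh et al. (2025) and MacDonald and Vidal (2026) study oscillations in deep factorization, under structured initializations and near flat minima respectively. Thus the number $2/(\mu_1+\mu_2)$ is familiar from local analysis. Here it appears as the exact threshold between confinement and escape to infinity.

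## 3 Rank-1 approximation of arbitrary $A$

Let $d=1$. For $\kappa>0$ define

$$\Phi_\kappa=U\operatorname{diag}\Bigg(\frac{\mu_j}{\kappa+\sqrt{\kappa^2+\mu_j^2}}\Bigg)V^\top,\qquad 
\mathcal K_\kappa=\big\{(x,y):\|x\|^2+\|y\|^2-2x^\top\Phi_\kappa y\le4\kappa\big\}.$$

These ellipsoids increase with $\kappa$ and exhaust the space. Each contains the origin and the balanced minimum in its interior.

**Theorem 3.1** (Confinement). *GD maps $\mathcal K_\kappa$ into itself if and only if*

$$h\le\frac{2}{\sqrt{\kappa^2+\mu_1^2}+\sqrt{\kappa^2+\mu_2^2}}.\tag{2}$$

*In that case every trajectory starting in $\mathcal K_\kappa$ satisfies $\|x_k-UV^\top y_k\|^2\le8\kappa$ for all $k$.*

As $\kappa\to0$, condition (2) covers every $h<2/(\mu_1+\mu_2)$. For a large initial condition one may take $4\kappa=\|x_0\|^2+\|y_0\|^2+2\mu_1$. This shows that GD is bounded, for every $A$, whenever

$$h\le\frac4{\|x_0\|^2+\|y_0\|^2+4\mu_1+2\mu_2},$$

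which is the $4/L$ regime of Wang et al.

**Theorem 3.2** (Perfect balancing). *Suppose (2) holds and $h>1/\mu_1$. Then $x_k-UV^\top y_k\to0$ for almost every $(x_0,y_0)\in\mathcal K_\kappa$.*

No periodicity is assumed. If $\mu_2$ is small, $h\mu_1$ can be close to $2$, where the balanced dynamics is chaotic (Chen et al., 2024).

**Technical overview.** We express the change of the quadratic form defining $\mathcal K_\kappa$ as a sum over pairs of singular directions. Under (2), only the pair $(1,1)$ can have the wrong sign, and a square in the same identity absorbs it. The smallest $\kappa$ with $(x_k,y_k)\in\mathcal K_\kappa$ is then nonincreasing in $k$. It can have a positive limit only if GD approaches unstable stationary points.

## 4 Rank-1 approximation from small random initialization

We next describe typical trajectories. Let $u_1,v_1$ be the first columns of $U,V$, and let $t_\pm$ be the roots of $t(1+h\mu_1-t)=1$.

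**Theorem 4.1** (Typical behavior). *Let $d=1$, $1<h\mu_1<3/\sqrt2-1$, and $h\mu_j\ne1$ for all $j$. Let $(x_0,y_0)=\varepsilon\omega$, where $\omega\in\mathbb R^{2n}$ has a fixed density. With probability tending to $1$ as $\varepsilon\to0$:*

*(a) if $h\mu_2<1$, GD converges to the 2-cycle $\sqrt{t_\pm/h}\,(u_1,v_1)$ or to its negative;*

*(b) if $h\mu_2>1$, GD blows up.*

**Corollary 4.2** (Isotropic targets). *If $d=1$, $A=\mu I$ and $1<h\mu<3/\sqrt2-1$, GD blows up with probability tending to $1$.*

In this range the corollary proves the kind of divergence that Moon observed numerically. At the same learning rates, scalar factorization settles on a 2-cycle.

The threshold comes from the two-step multiplier of the direction $(u_2,-v_2)$ along the cycle, which is $1+(h\mu_2-1)h(\mu_1+\mu_2)$. The main work is to prove that trajectories leaving the cycle find no other attractor.

## 5 General matrix factorization

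The obstruction to confinement is present at every rank, with no upper restriction on $h$.

**Theorem 5.1** (Blow-up). *Let $d\ge1$. There is a nonempty open set of initial conditions from which GD blows up inside every neighborhood of*

*(i) the origin, if $h(\mu_1+\mu_2)>2$;*

*(ii) the balanced minimum, if $d<n$ and $h(\mu_1+\mu_{d+1})>2$;*

*(iii) the balanced minimum, if $\mu_1=\mu_2$ and $h\mu_1>1$.*

By (iii), overparameterization does not remove the danger caused by a repeated top singular value. Theorems 3.1 and 5.1(i) together give the following.

**Corollary 5.2** (Largest safe learning rate). *Let $h^*(A,d)$ be the supremum of the learning rates for which all trajectories from some neighborhood of the origin are bounded. Then $h^*(A,d)\le2/(\mu_1+\mu_2)$, with equality for $d=1$.*

In view of Theorem 4.1(a), escaping trajectories can be rare. We find them by following a whole curve of initial conditions and repeatedly selecting the part that crosses a fixed strip.

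## 6 Conclusion and Discussion

In rank-1 approximation, confinement and balancing outlive convergence by the factor $2\mu_1/(\mu_1+\mu_2)$ in the learning rate. The limit is set by the largest singular value that the model does not fit, which the sharpness of the minima does not detect.

Three questions remain open. We have not proved equality in Corollary 5.2 for $d\ge2$. We do not decide boundedness at $h=2/(\mu_1+\mu_2)$ exactly. Finally, Theorem 4.1 does not cover larger $h\mu_1$, where the 2-cycle eventually gives way to more complicated attractors.

## A Preliminaries

Replace $(X,Y,\mu_j,\kappa)$ by $(\sqrt h\,U^\top X,\sqrt h\,V^\top Y,h\mu_j,h\kappa)$. From now on, $h=1$ and $A=\operatorname{diag}(\mu_j)$. Let $\psi$ be the GD map. A prime on a variable denotes its value after one step.

For $d=1$ put $z=(x,y)$, $p=(x+y)/2$, $q=(x-y)/2$, and

$$t=\tfrac12(\|x\|^2+\|y\|^2)=\|p\|^2+\|q\|^2,\qquad \delta=\tfrac12(\|x\|^2-\|y\|^2)=2p^\top q .$$

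Then

$$x'=(1-t+\delta)x+Ay,\qquad y'=(1-t-\delta)y+Ax,\tag{3}$$

$$p'=(1-t)p+Ap+\delta q,\qquad q'=(1-t)q-Aq+\delta p.\tag{4}$$

The first lemma collects standard facts used in saddle avoidance (cf. Lee et al., 2016).

**Lemma A.1.** *(i) If the differential of a polynomial map is surjective somewhere, preimages of null sets are null. This applies to $\psi$ for $d=1$.*

*(ii) If a fixed point of a $C^1$ map has an eigenvalue of modulus greater than $1$, then the points whose orbits remain in a sufficiently small closed ball around it form a null set.*

*Proof.* (i) The map is a submersion off a null algebraic set, so it is locally a projection there. At $x=y=\xi e_1$ we have $D\psi=-\xi^2\left(\begin{smallmatrix}I&2e_1e_1^\top\\2e_1e_1^\top&I\end{smallmatrix}\right)+O(1)$, which is invertible for large $\xi$.

(ii) Split the space into unstable and center-stable subspaces, with adapted norms. Suppose two orbits remain in a small ball and their difference is dominated by its unstable component. Then the domination persists and that component grows geometrically, so the difference is zero. The closed set in question therefore meets each translate of the unstable subspace at most once. Apply Fubini's theorem. ∎

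**Lemma A.2.** *Let $N=\min(\|X\|,\|Y\|)$ and $\rho=\|XY^\top\|/(\|X\|\|Y\|)$. For any $d$, GD blows up from the open set $\{N^2>100(1+\mu_1),\ \rho>3/4\}$.*

*Proof.* Put $M=XY^\top$ and $\epsilon=2(1+\mu_1)/N^2$. Suppose $\rho\ge1/2$ and $\epsilon\le1/50$. Then

$$\|X'+MY\|\le\epsilon\|M\|\|Y\|,\qquad\|Y'+M^\top X\|\le\epsilon\|M\|\|X\|.$$

Hence $\|X'\|\le(1+\epsilon)\|M\|\|Y\|$, and symmetrically for $Y'$. Since $(MY)(M^\top X)^\top=MM^\top M$ has norm $\|M\|^3$,

$$\|M'\|\ge(\rho-2\epsilon-\epsilon^2)\|M\|^2\|X\|\|Y\|.$$

It follows that $\rho'\ge\rho-4\epsilon$. Using $\|X'\|\ge\|M'\|/\|Y'\|$ and its symmetric version, we also get $N'\ge(\rho-4\epsilon)\rho N^3\ge N^3/5\ge20N$. The total decrease of $\rho$ is thus less than $1/4$, so the estimates hold at every step. ∎

Let $\mathcal D$ be the open set of points whose orbits enter the set in Lemma A.2.

## B Proof of Theorems 3.1 and 3.2

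In this appendix, subscripts $i,j$ denote coordinates. Put

$$r_j=\sqrt{\kappa^2+\mu_j^2},\qquad\ell_j=r_j+\kappa,\qquad\phi_j=\mu_j/\ell_j,\qquad t_j=\tfrac12(x_j^2+y_j^2).$$

Then $\mu_j\phi_j=\ell_j-2\kappa$ and $1-\phi_j^2=2\kappa/\ell_j$. Define

$$F_j=\frac{t_j-\phi_jx_jy_j}{2\kappa}\ge0,\qquad G_j=\frac{x_jy_j-\phi_jt_j}{2\kappa},\qquad H_j=\frac{x_j^2-y_j^2}{2\sqrt{2\kappa}} .$$

These satisfy

$$t_j=\ell_jF_j+\mu_jG_j,\qquad \ell_jF_j^2=\ell_jG_j^2+H_j^2.\tag{5}$$

Let $F=\sum F_j$, $H=\sum H_j$, $S=\sum\ell_jF_j$ and $C=\sum\mu_jG_j$. Then $t=S+C$ and $\delta^2=2\kappa H^2$. Moreover $\mathcal K_\kappa=\{F\le1\}$, and

$$F=\sum_j\Big(\frac{p_j^2}{\ell_j+\mu_j}+\frac{q_j^2}{\ell_j-\mu_j}\Big).\tag{6}$$

So $F$ is strictly decreasing in $\kappa$ for $z\ne0$. Since $\ell_j-\mu_j\le2\kappa$, we have $\|x-y\|^2\le8\kappa$ on $\mathcal K_\kappa$. Since $\ell_j-\mu_j\ge2\kappa-\mu_1$, the ellipsoid contains $\{t\le2\kappa-\mu_1\}$, which justifies the choice of $\kappa$ after Theorem 3.1.

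By (5) and Cauchy–Schwarz,

$$H^2\le\Big(\sum\sqrt{\ell_j}F_j\Big)^2\le FS.\tag{7}$$

**Lemma B.1.** *Let $T=\sum\ell_j(2+2\kappa-\ell_j)F_j$ and $B_{ij}=\frac{\ell_i+\ell_j}2F_iF_j-H_iH_j$. Then*

$$1-F'=\big((1-t)^2-\delta^2+T\big)(1-F)+C^2+\sum_{i,j}(2-r_i-r_j)B_{ij}.\tag{8}$$

*Proof.* Write $\Pi=(1-t)^2-\delta^2$. Expanding (3) gives

$$t'=\Pi t+2\delta^2+2(1-t)\sum\mu_jx_jy_j+\sum\mu_j^2t_j,$$

$$x'^\top\Phi_\kappa y'=\Pi\,x^\top\Phi_\kappa y+\sum\mu_j\phi_j\big[2(1-t)t_j+\delta(x_j^2-y_j^2)\big]+\sum\mu_j^2\phi_jx_jy_j .$$

Subtract and divide by $2\kappa$:

$$F'=\Pi F+2H^2+2(1-t)C+\sum\ell_j(\ell_j-2\kappa)F_j-2H\sum(\ell_j-2\kappa)H_j .$$

From $t=S+C$ we get $1-\Pi-2(1-t)C=2S-S^2+C^2+2\kappa H^2$. Therefore

$$1-F'=\Pi(1-F)+C^2+T-S^2-2H\sum(1-r_j)H_j .$$

Now write $T=T(1-F)+TF$ and use

$$TF-S^2=\sum_{i,j}(2-r_i-r_j)\tfrac{\ell_i+\ell_j}2F_iF_j,\qquad 2H\sum_j(1-r_j)H_j=\sum_{i,j}(2-r_i-r_j)H_iH_j.\quad∎$$

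*Proof of Theorem 3.1.* Suppose $r_1+r_2\le2$ and $F\le1$. We prove that

$$1-F'\ge(2-r_1-r_2)(FS-H^2)\ge0.\tag{9}$$

The coefficient of $1-F$ in (8) equals

$$(1-t)^2+2\kappa(S-H^2)+\sum\ell_j(2-\ell_j)F_j.$$

It is nonnegative by (7) and $\ell_j\le r_1+r_2\le2$. Since $\sum_{i,j}B_{ij}=FS-H^2$, it remains to show

$$C^2+\sum_{i,j}(r_1+r_2-r_i-r_j)B_{ij}\ge0.\tag{10}$$

Put $w_j=\sqrt{\ell_j}|G_j|$ and $w=\sum_{j\ge2}w_j$. By (5) and Cauchy–Schwarz, $B_{jj}=w_j^2$ and

$$B_{ij}\ge\sqrt{\ell_i\ell_j}F_iF_j-H_iH_j\ge w_iw_j.$$

The coefficient in (10) is $-(r_1-r_2)$ for $i=j=1$, at least $r_1-r_2$ for $i,j\ge2$, and nonnegative otherwise. So the sum in (10) is at least $-(r_1-r_2)(w_1^2-w^2)$. This settles the case $w_1\le w$.

If $w_1>w$, put $\alpha_j=\sqrt{r_j-\kappa}$. Then $\mu_j|G_j|=\alpha_jw_j$, so $|C|\ge\alpha_1w_1-\alpha_2w\ge0$. The identity

$$(\alpha_1w_1-\alpha_2w)^2-(r_1-r_2)(w_1^2-w^2)=(\alpha_2w_1-\alpha_1w)^2$$

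proves (10).

Conversely, suppose $r_1+r_2>2$. Choose $p\in\mathbb Re_1$ and $q\in\mathbb Re_2$ with $F=1$ and $\alpha_2w_1=\alpha_1w_2$. Then $H=0$ and $C=\alpha_1w_1-\alpha_2w_2$, and (10) is an equality. Thus $1-F'=(2-r_1-r_2)S<0$. ∎

*Proof of Theorem 3.2.* Here $\mu_1>1>\mu_2$. We may assume that $z_0$ is interior to $\mathcal K_\kappa$. By Theorem 3.1, the numbers $\kappa_k=\inf\{s>0:z_k\in\mathcal K_s\}$ decrease to some $\kappa_\infty<\kappa$. If $\kappa_\infty=0$, then $x_k-y_k\to0$. We show that $\kappa_\infty>0$ only on a null set.

*Limit points.* Suppose $\kappa_\infty>0$, and use the notation above with parameter $\kappa_\infty$. Every limit point of $(z_k)$ has $F=F'=1$, and $r_1+r_2<2$. By (9), both inequalities in (7) are equalities. Hence all $G_j$ vanish, and $x,y$ lie in a single eigenspace of $A$, with parameters $\mu,\ell$. Consequently

$$t=\ell,\qquad\delta^2=2\kappa_\infty\ell,\qquad x^\top y=\mu,\qquad\|x\|^2\|y\|^2=t^2-\delta^2=\mu^2.\tag{11}$$

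The last two equalities give $\mu y=\|y\|^2x$ and $\mu x=\|x\|^2y$. So every limit point is fixed by $\psi$, and $z_{k+1}-z_k\to0$.

*Removing multiplicities.* Let $\pi$ keep the coordinates $(x_j,y_j)$ when $\mu_j$ is simple. On each eigenspace of higher dimension, let it replace the components of $x,y$ by their three inner products. By (3), $\pi\circ\psi=\tilde\psi\circ\pi$ for a polynomial map $\tilde\psi$. Lemma A.1(i) applies to $\pi$.

By (11), the sequence $\pi(z_k)$ has finitely many limit points. Its increments tend to zero, so it converges to a fixed point of $\tilde\psi$.

*Instability.* If $\mu=\mu_1$, the Jacobian on the invariant $(x_1,y_1)$-plane has the eigenvalue $1-2t\le1-2\mu_1<-1$. If $\mu<\mu_1$, then $x_1=y_1=0$, and the Jacobian is block triangular with a diagonal block $\left(\begin{smallmatrix}1-t+\delta&\mu_1\\\mu_1&1-t-\delta\end{smallmatrix}\right)$. Its eigenvalue $1-t+\sqrt{\delta^2+\mu_1^2}$ exceeds $1$, because $t^2=\delta^2+\mu^2$.

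Cover all fixed points of $\tilde\psi$ that have an expanding eigenvalue by the interiors of countably many balls from Lemma A.1(ii). If $\kappa_\infty>0$, some $\pi(\psi^k(z_0))$ lies in one of the corresponding null sets. Lemma A.1(i) completes the proof. ∎

## C Proof of Theorem 4.1

Put $a=1+\mu_1\in(2,3/\sqrt2)$ and $f(t)=t(a-t)^2$. Let $E$ be the top eigenspace of $A$. The subspace $\mathcal T=\{q=0,\ p\in E\}$ is invariant, and $t'=f(t)$ on it.

### C.1 The balanced dynamics

The one-dimensional facts below are known (Chen and Bruna, 2023); we include the short argument.

We have $t_-+t_+=a$ and $t_-t_+=1$, and $f$ exchanges $t_-$ and $t_+$. The multiplier is $(a-3t_-)(a-3t_+)=9-2a^2\in(0,1)$. In particular $t_->a/3$.

This is the only 2-cycle in $(0,a)$. Indeed, a 2-cycle $\{t,s\}$ satisfies $(a-t)(a-s)=1$, hence $s(a-s)=t(a-t)$, hence $s+t=a$.

The map $f$ is decreasing on $[a/3,f(a/3)]\subset(0,a)$. It preserves this interval, since $f(f(a/3))\ge a/3$ is equivalent to $(4a^2-9)(2a^2-9)\le0$. Every orbit in $(0,a)$ enters the interval, and its even iterates are then monotone. The fixed point $\mu_1$ is repelling. So all $t\in(0,a)$ outside a countable set $\mathcal C$ converge to the 2-cycle.

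**Lemma C.1.** *Let $\gamma_0>0$. There is an interval $J$, containing $[t_-,t_+]$ in its interior, with the following property. Suppose a sequence obeys*

$$P'=(a-t)^2P,\qquad Q'=(t+\gamma)^2Q,\qquad t=P+Q,$$

*where $\gamma\in[\gamma_0,a-2]$ may change at every step. If initially $t\in J$ and $0<Q\le P$, then $Q\to\infty$.*

*Proof.* First, $\mathcal Y=\{t\ge a/2,\ P\le3Q\}$ is invariant. There $|a-t|\le t$, so $P/Q$ does not increase, and

$$t'\ge t\big(\tfrac34(a-t)^2+\tfrac14t^2\big)=(t-a/2)^3+a^3/8\ge a/2 .$$

Also $Q'\ge(a/2)^2Q$ on $\mathcal Y$. So it suffices to reach $\mathcal Y$.

Take $J=[f(\bar t),\bar t]$ with $\bar t$ slightly above $t_+$. Then $f$ is decreasing on $J$, $f(J)\subset J$, and $(a-t)(t+\gamma_0)>1$ on $J$. We can also arrange that

$$(a-t)^{-2}+t^{-2}\le4t/a\quad\text{on }[a/2,\bar t].\tag{12}$$

Indeed, the left side is convex, and strict inequality holds at $a/2$ and at $t_+$. At $t_+$ it reduces to $a^2(a^2-4)<4$.

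While $t\in J$, the product $PQ$ grows geometrically. Hence some step leaves $\mathcal R=\{t\in J,\ Q\le P\}$. Consider the first such step.

If $t+\gamma\le a-t$, then $Q'\le P'$ and $ta^2/4\le t'\le f(t)$, so the step would stay in $\mathcal R$. Therefore $t+\gamma>a-t$ and $t'\ge f(t)$. The exit must be through $t'>\bar t$ or $Q'>P'$. We use the identity

$$t=P'(a-t)^{-2}+Q'(t+\gamma)^{-2}.\tag{13}$$

Suppose $t'>\bar t$. If $P'\ge3Q'$, then (13) and the weighted AM–GM inequality give

$$t'\le t(a-t)\sqrt{(a-t)(t+\gamma)}\le a^2(a-1)/4<t_+ .$$

The last inequality is equivalent to $a(a+1)\sqrt{a-2}<2\sqrt{a+2}$, whose left side is below $3$. This is a contradiction, so the new point lies in $\mathcal Y$.

Suppose $Q'>P'$. If $t\le a/2$, then $t'\ge f(a/2)\ge a/2$. If $t>a/2$, then (13) and (12) give $t/t'\le2t/a$. In both cases the new point lies in $\mathcal Y$. ∎

### C.2 A neighborhood of the cycle

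Let $\Gamma=\{z\in\mathcal T:t\in\{t_-,t_+\}\}$.

**Lemma C.2.** *Almost every point of some open neighborhood $O$ of $\Gamma$ has the behavior asserted in Theorem 4.1.*

*Proof.* Let $\nu$ be the vector consisting of

- $\delta_E=2\sum_{\mu_j=\mu_1}p_jq_j$;
- the coordinates $p_j$ with $\mu_j<\mu_1$;
- the coordinates $q_j$ with $\mu_j<1$.

Let $\mathcal N$ be the closed $\eta$-neighborhood of $\Gamma$. On $\mathcal N$ we have $\delta=\delta_E+O(\eta)\|\nu\|$. By (4), up to errors $O(\eta)\|\nu\|$, one step multiplies the three kinds of entries by

$$(a-t)(1-\mu_1+t),\qquad1+\mu_j-t,\qquad1-\mu_j-t .$$

Over the cycle, the first factors multiply to $3-2\mu_1\in(0,1)$. The others multiply to

$$(\beta-t_-)(\beta-t_+)=1-\beta(a-\beta),\qquad\beta=1\pm\mu_j.\tag{14}$$

This lies in $(-1,1)$, because $0<\beta<a$ for the entries of $\nu$. So for small $\eta$, two steps in $\mathcal N$ contract $\|\nu\|$ by a fixed factor.

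In case (a), $E$ is a line and $(t,\nu)$ are local coordinates near $\Gamma$. All multipliers have modulus less than $1$, so both cycles attract. Now assume $\mu_2>1$.

*Almost every orbit leaves $\mathcal N$.* The value (14) exceeds $1$ for $\beta=1-\mu_2<0$. If $\dim E=1$, apply Lemma A.1(ii) to $\psi^2$ at the four points of $\Gamma$.

If $\dim E\ge2$, we use the alignment identity of Wang et al. By (3), the Gram determinant of the $E$-components of $x,y$ is multiplied at each step by $((1-t)^2-\delta^2-\mu_1^2)^2$. On $\Gamma$ this factor is $(a-t)^2(1-\mu_1-t)^2$. By (14), the determinant grows geometrically along an orbit that stays in $\mathcal N$. It must therefore vanish initially, which happens only on a null set.

*Orbits that start close enough to $\Gamma$ and leave $\mathcal N$ lie in $\mathcal D$.* Otherwise there are orbits outside $\mathcal D$ that start arbitrarily close to $\Gamma$ and leave $\mathcal N$. Their exit times tend to infinity. Shift time so that each first exit occurs at time $1$, and pass to a diagonal subsequence. We obtain an orbit $(z^*_k)_{k\le0}$ in $\mathcal N$ with $z_0^*\notin\mathcal D$ and $\operatorname{dist}(\psi(z_0^*),\Gamma)\ge\eta$.

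By the contraction, $\nu=0$ along this orbit. The set $\{\nu=0\}$ is invariant, and $\delta=0$ on it. There $P=\|p\|^2$ and $Q=\|q\|^2$ obey the recursion of Lemma C.1, with $\gamma_0=\min\{\mu_j-1:\mu_j>1\}$. Take $\eta$ small enough that $t\in J$ and $Q\le P$ on $\mathcal N$.

If $Q>0$ at $z_0^*$, then $\|x\|=\|y\|\to\infty$ along its forward orbit. So $z_0^*\in\mathcal D$, a contradiction.

If $Q=0$ at $z_0^*$, then $Q=0$ at all earlier times. The values of $t$ form a backward orbit of $f$ that stays near an attracting cycle, so they lie on that cycle. Thus $z_0^*\in\Gamma$, again a contradiction. ∎

### C.3 Leaving the origin

*Proof of Theorem 4.1.* Let $\mathcal U=\bigcup_k\psi^{-k}(O)$. This set is open, and by Lemma A.1(i) almost all its points have the asserted behavior. It contains every point of $\mathcal T$ with $t\in(0,a)\setminus\mathcal C$. We show that $\Pr(\varepsilon\omega\in\mathcal U)\to1$.

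On $\mathbb C^{2n}$ we have $\psi(z)=\Lambda z+O(\|z\|^3)$. The symmetric matrix $\Lambda$ equals $a$ on $\mathcal T$ and has norm $a_2<a$ on $\mathcal T^\perp$. For a small $\rho>0$, induction on $k$ gives

$$\|\psi^k(a^{-K}\omega)\|\le a^{k-K}\|\omega\|\prod_{i<k}\big(1+O(\rho^2a^{2(i-K)})\big)\le2a^{k-K}\|\omega\|$$

whenever $\|\omega\|<\rho$ and $k\le K$. So the maps $\Psi_K(\omega)=\psi^K(a^{-K}\omega)$ form a normal family on this ball.

Since $\mathcal T$ is invariant, the component orthogonal to it grows by a factor at most $a_2+O(\rho^2)<a$ per step. Hence every subsequential limit $\Psi$ maps real points into $\mathcal T$. Also $D\Psi(0)$ is the projection onto $\mathcal T$. Thus $t\circ\Psi$ is a nonconstant real-analytic function with values in $[0,a)$. It avoids $\mathcal C\cup\{0\}$ almost everywhere, so $\Psi(\omega)\in\mathcal U$ for almost every real $\omega$ in the ball.

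Fix $R>0$ and a sequence $\varepsilon_i\to0$. Write $\varepsilon_i=\beta_ia^{-K_i}$ with $\beta_i\in[\rho/(aR),\rho/R]$. Pass to a subsequence with $\beta_i\to\beta$ and $\Psi_{K_i}\to\Psi$. For almost every $\|\omega\|<R$,

$$\psi^{K_i}(\varepsilon_i\omega)\to\Psi(\beta\omega)\in\mathcal U,$$

so $\varepsilon_i\omega\in\mathcal U$ for all large $i$. By Fatou's lemma, $\liminf_i\Pr(\varepsilon_i\omega\in\mathcal U)\ge\Pr(\|\omega\|<R)$ along the subsequence. Since the sequence and $R$ were arbitrary, the theorem follows. ∎

## D Proof of Theorem 5.1

First let $d=1$, and fix $j\ge2$ with $\mu_1+\mu_j>2$. By (4), the plane $p\in\mathbb Re_1$, $q\in\mathbb Re_j$ is invariant. Put

$$\lambda=\tfrac{\mu_1+\mu_j}2>1,\qquad c=1+\tfrac{\mu_1-\mu_j}2\ge1,\qquad a=c+\lambda=1+\mu_1 .$$

Let $P=\|p\|^2$, $Q=\|q\|^2$, $t=P+Q$, $\tau=t-c$ and $u=(P-Q)/t$. Then

$$P'=(\lambda-\tau)^2P,\qquad Q'=(\lambda+\tau)^2Q,$$

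$$t'=t(\lambda^2+\tau^2-2\lambda\tau u),\qquad t'u'=t\big((\lambda^2+\tau^2)u-2\lambda\tau\big).\tag{15}$$

We record four facts about this map of the quadrant $P,Q\ge0$.

1. If $\tau\ge0$, then $Q'\ge\lambda^2Q$, and $u'\le u$ whenever $t'>0$.
2. The line $t=c$ is mapped to the line $t=\lambda^2c$.
3. The set $\mathcal X=\{\tau\ge2\lambda\max(u,0)\}$ is invariant, and $t'\ge\lambda^2t$ on it.
4. The only point whose orbit stays in $\{c\le t\le a\}$ is $(\mu_1,0)$.

The first three follow directly from the formulas. For the fourth, fact 1 forces $Q=0$. Then $t'=f(t)=t(a-t)^2$, and

$$t'-\mu_1=-(t-\mu_1)\big(t+t(a-t)-1\big),\qquad t(a-t)=\sqrt{tt'}\ge1 .$$

If $t\ne\mu_1$, then $t-\mu_1$ alternates in sign and its modulus grows by a factor at least $\mu_1>1$ every two steps. This is impossible.

Let $c_1=\min(a,\lambda^2c)$. A *crossing* is a path in the strip $\{c\le t\le c_1\}$ that joins its two boundary lines.

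**Lemma D.1.** *Every crossing that avoids $(\mu_1,0)$ contains a point with $t_k\to\infty$.*

*Proof.* By fact 2, the image of a crossing reaches $t\ge c_1$. If the image also reaches $t\le c$, it contains a new crossing, and we repeat. If this continued forever, nested parameter intervals would give a point whose orbit stays in the strip, contrary to fact 4. So some iterate of the original path contains a crossing $\sigma$ whose image lies in $\{t>c\}$.

If $c_1=a$, the endpoint of $\sigma$ with $t=a$ is mapped to a point with $P'=0$ and $t'>c$. That point lies in $\mathcal X$, and we are done.

Now suppose $c_1=\lambda^2c<a$. Then $\lambda^2-1<\lambda$, so $\lambda<5/3$. Choose a point of $\sigma$ at which $u$ takes its minimum $u_0$. The path meets every level of the strip, and $t'$ is nonincreasing in $u$ on each level. Hence all points of the strip with $u\le u_0$ have $t'>c$.

By fact 1, the orbit of the chosen point cannot leave the strip downward. By fact 4, applied to its preimage on the original crossing, it cannot stay in the strip. So at some step $0\le\tau\le\lambda$ and $t'>\lambda^2c$. Write

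$$t'=\lambda^2c+\tau g,\qquad g=\lambda^2+t(\tau-2\lambda u).$$

At that step $\tau>0$ and $g>0$. By convexity in $\tau\in[0,\lambda]$,

$$u<\frac1{2\lambda}\Big(\tau+\frac{\lambda^2}{1+\tau}\Big)\le\max\Big(\frac\lambda2,\ \frac{1+2\lambda}{2+2\lambda}\Big)<\frac56 .$$

So the orbit enters $\mathcal G=\{\tau>0,\ g>0,\ u\le5/6\}$.

We claim that $\mathcal G$ is mapped into $\mathcal G\cup\mathcal X$. On $\mathcal G$ we have $t'>\lambda^2c$ and $u'\le5/6$. There are three cases.

- If $\tau\ge5\lambda/3$, the point is already in $\mathcal X$.
- If $\lambda\le\tau\le5\lambda/3$, then $2\lambda\tau/(\lambda^2+\tau^2)\ge15/17>u$. By (15), $u'<0$, so the image is in $\mathcal X$.
- If $\tau\le\lambda$, use $t'\tau'>\lambda^4-\lambda^2$ and $2\lambda tu<\lambda^2+t\tau$. By (15),
$$g'=\lambda^2+t'\tau'-2\lambda t'u'>\lambda^4-(\lambda^2+t\tau)(\lambda^2+\tau^2)+4\lambda^2t\tau=\tau(3\lambda^2t-\lambda^2\tau-t\tau^2)>0 .$$

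The orbit therefore remains in $\{\tau\ge0\}$. Since $Q>0$ on $\mathcal G$, fact 1 gives $Q_k\to\infty$. ∎

**Lemma D.2.** *Points with $t_k\to\infty$ accumulate at $(0,0)$ and at $(\mu_1,0)$.*

*Proof.* Let $I=[0,\epsilon]$ or $I=[\mu_1-\epsilon,\mu_1+\epsilon]$, with $\epsilon$ small. We first find $k$ and $P_1,P_2,P_3\in I$ such that

$$f^k(P_1)<c<f^k(P_2),\qquad f^{k+1}(P_3)<c.\tag{16}$$

For the first interval, take $P_1=P_3=0$ and $P_2=\epsilon$, and use $f(t)\ge\lambda^2t$ on $[0,c]$.

For the second, take $P_2=\mu_1>c$. By fact 4, some iterate of $I$ is not contained in $[c,a]$. That iterate either contains a point below $c$ or contains $a$, and $f(a)=0$. This gives $P_1$. Since $\mu_1$ is repelling, $f(I)\supset I$, which gives $P_3$.

For small $\eta>0$, the inequalities (16) persist for the values of $t$ along iterates of the segment $I\times\{\eta\}$. Its $k$-th image thus meets the line $t=c$. Its $(k+1)$-th image meets both $\{t=\lambda^2c\}$ and $\{t<c\}$, so it contains a crossing.

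It remains to avoid $(\mu_1,0)$. Each point with $P'>0$ has finitely many preimages, all with $P>0$. Indeed, $\tau$ solves the quintic

$$(c+\tau)(\lambda^2-\tau^2)^2=P'(\lambda+\tau)^2+Q'(\lambda-\tau)^2,$$

and $\tau$ determines the preimage. So the backward orbit of $(\mu_1,0)$ is countable. Choose $\eta$ so that the segment avoids it, and apply Lemma D.1. ∎

*Proof of Theorem 5.1.* Write the GD step as $X'=X(I-Y^\top Y)+AY$ and $Y'=Y(I-X^\top X)+AX$. Columns evolve independently as long as both Gram matrices are diagonal. We embed the planar system using scalars $p,q$.

(i) Take $j=2$. Let the first columns of $X,Y$ be $pe_1\pm qe_2$, and let all other columns vanish.

(ii) Take $j=d+1$. Let the first columns be $pe_1\pm qe_{d+1}$, and let the others be those of $D_*$.

(iii) For $d=1$ this is case (ii). For $d\ge2$ take $j=2$. Let the first columns be $pe_1\pm qe_2$, the second columns $pe_2\mp qe_1$, and the others those of $D_*$.

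Each family has diagonal Gram matrices and is invariant, and $(p^2,q^2)$ follows the planar map. Lemma D.2 gives a point with $t_k\to\infty$ in the prescribed neighborhood. Once $t_k>\mu_1$, we have $\|X_k\|^2=\|Y_k\|^2=\|X_kY_k^\top\|=t_k$. The point therefore belongs to the open set $\mathcal D$, on which GD blows up. ∎
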